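\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Exact Exponents for Approximating Convex Hypersurfaces by Ellipsoids with Geometric Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spherical rotation component analysis fits a sphere or an ellipsoid to data by minimizing squared distances. We ask how much such curved shapes gain over PCA when $N$ of them are fitted to a manifold. We answer this for smooth, closed, positively curved hypersurfaces of dimension $k$ and uniformly well-conditioned shapes. With $N$ ellipsoids the mean squared error is always $O(N^{-\sigma_k})$, where $\sigma_k=8,\ 24/7,\ 32/15,\ 2$ for $k=1,2,3$ and $k\ge4$. With $N$ quadrics it is always $O(N^{-\tau_k})$, where $\tau_k=10,\ 18/5,\ 13/6,\ 2$. The exponent $\tau_k$ is optimal on an open dense set of hypersurfaces, and $\sigma_k$ is optimal on a nonempty open set. On hypersurfaces close to an ellipsoid, ellipsoids attain $\tau_k$. For $k=2,3$ both exponents exceed the value $6/k$ given by local quadratic fitting, and generically those of planes and spheres. For $k\ge4$, ellipsoids generically have the same exponent as planes. The gain comes from thin patches along directions in which the contact with a quadric is unusually singular.
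\end{abstract}

\noindent{\it Keywords:} principal component analysis, manifold approximation, ellipsoid fitting, log canonical threshold.

\section{Introduction}
Principal component analysis (PCA) represents data by a flat. Spherical PCA \cite{LMD} replaces the flat by a sphere. Spherical rotation component analysis (SRCA) of Luo, Purvis and Li \cite{LPL} fits the sphere by a geometric loss, and admits ellipsoids through a weight matrix $W$. Its guarantee for a general manifold \cite[Theorem 6]{LPL} is that the mean squared error (MSE) is no larger than that of PCA or spherical PCA. This does not say how large the gain is, or what $W$ contributes.

\subsection{Motivation: Data on a Deformed Sphere}
The natural target for these methods is a dataset that is round but not exactly spherical. One ellipsoid then leaves a fixed bias. To remove it, one fits $N$ ellipsoids and projects each observation onto the nearest one. The quality of the model is measured by the exponent $s$ in $\mathrm{MSE}\approx N^{-s}$.

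There is an obvious guess for $s$. An ellipsoid can match the second fundamental form of a positively curved hypersurface, but it has too few parameters to match the third derivatives when the dimension $k$ is at least two. A cell of diameter $h$ then has error $h^3$, and $N\approx h^{-k}$ cells give $s=6/k$.

We show that this guess is too pessimistic, and we find the true exponents. The spare parameters of an ellipsoid cannot cancel the cubic term. For $k=2,3$ they can always make it degenerate, and the same accuracy is then reached on larger, elongated cells. Table~\ref{tab:main} gives the outcome.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Retained dimension $k$ & $1$ & $2$ & $3$ & $\ge4$\\
\midrule
Flats, at most & $4$ & $2$ & $2$ & $2$\\
Spheres, generically at most & $6$ & $12/5$ & $2$ & $2$\\
Ellipsoids, worst case: $\sigma_k$ & $8$ & $24/7$ & $32/15$ & $2$\\
Quadrics, worst and generic case: $\tau_k$ & $10$ & $18/5$ & $13/6$ & $2$\\
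\bottomrule
\end{tabular}
\caption{MSE exponents on closed, positively curved hypersurfaces, for uniformly well-conditioned shapes. The last two rows are the main result.}
\label{tab:main}
\end{table}

\subsection{Related Literature}
For $N$ flats, Canas, Poggio and Rosasco \cite{CPR} bound the MSE by $O(N^{-4/k})$. Li, Mukhopadhyay and Dunson \cite{LMD} cover a manifold to accuracy $\eps$ by $O(\eps^{-k/2})$ spheres, and by $O(\eps^{-k/3})$ spheres on its nearly umbilical part. Local quadratic patches, as used in \cite{AL}, correspond to $s=6/k$. For plane curves, fifth-order approximation by conics is known \cite{Sch}, so the column $k=1$ is included only for completeness.

Two ideas come from approximation theory. Davydov \cite{Dav} improves the order of piecewise constant approximation by cutting cubes into slabs. Mirebeau \cite{Mir} shows that the optimal error constant of quadratic elements in two variables vanishes exactly when the cubic term has a multiple root. Otherwise the squared error has order $N^{-3}$ on his admissible meshes. A quadric differs from a quadratic polynomial in that it can create such a root.

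For surfaces, the special directions and quadrics that we use are the classical ones of Darboux and Moutard \cite{Lane}. Our lower bounds use Arnold's classification of singularities \cite{AGV} and the semicontinuity theorem of Demailly and Koll\'ar \cite{DK}. We pass from complex to real estimates by taking fibre powers, in the spirit of \cite{GHS}. We know of no earlier determination of the exponents for ellipsoids or quadrics when $k\ge2$.

\section{Methodology}
We write $k$ for the retained dimension, called $d'$ in \cite{LPL}. An \emph{ovaloid} is a closed connected $C^\infty$ hypersurface $M\subset\RR^{k+1}$ whose second fundamental form is definite everywhere. Ovaloids carry the $C^\infty$ topology. The data follow a probability measure $\mu$ on $M$ whose density is bounded above and away from zero.

\subsection{Geometric Loss Function}
For a dictionary $\cD$ of shapes, define
\[
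\cL_N(\cD)=\inf_{S_1,\dots,S_N\in\cD}\int_M\min_{j\le N}d(y,S_j)^2\,d\mu(y).
\]
No restriction is placed on the set of points assigned to a shape. As in the asymptotic theory of \cite{LPL}, the shapes are kept away from degeneracy. For $B\ge1$:
\begin{itemize}
\item $\cE_B$ consists of the ellipsoids with all semi-axes in $[1/B,B]$.
\item $\cQ_B$ consists of the nonempty zero sets of polynomials $P$ of degree at most two such that $\nabla P\ne0$ and $\|\nabla^2P\|\le B|\nabla P|$ on the zero set.
\end{itemize}
The dictionary $\cQ_B$ contains all hyperplanes and all spheres of radius at least $1/B$. Also $\cE_B\subset\cQ_{B^3}$.

The SRCA loss $\big(\sqrt{(y-y_0)^TW(y-y_0)}-r\big)^2$, with center $y_0$, is the squared distance to an ellipsoid in the norm defined by $W$. If each piece has its own $W$, with eigenvalues in a fixed compact subset of $(0,\infty)$, it agrees with our loss up to constant factors.

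\subsection{Contact with a Quadric}
Fix $x\in M$. In orthonormal coordinates $(v,z)\in\RR^k\times\RR$ centered at $x$, write $M$ locally as
\[
z=f(v)=q(v)+c(v)+p(v)+O(|v|^5).
\]
Here $q,c,p$ are forms of degrees $2,3,4$, and $q$ is positive definite. The \emph{contact function} of a polynomial $P$ is $\varphi(v)=P(v,f(v))$. A quadric that is smooth at $x$ and tangent to $M$ there has an equation
\begin{equation}\label{eq:P}
P=z-Q(v)-z\,\ell(v)-az^2,
\end{equation}
with $Q$ a quadratic form and $\ell$ a linear form. The first homogeneous parts of $\varphi$ are
\begin{equation}\label{eq:phi}
\varphi_2=q-Q,\qquad \varphi_3=c-q\ell,\qquad \varphi_4=p-c\ell-aq^2 .
\end{equation}

Let $e$ be a unit tangent vector. The linear map $\ell\mapsto\nabla(q\ell)(e)=q(e)\ell+\ell(e)\nabla q(e)$ is invertible. Indeed, if the image is zero, then pairing it with $e$ gives $3q(e)\ell(e)=0$, and so $\ell=0$. Hence there is exactly one quadric \eqref{eq:P} with
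\begin{equation}\label{eq:moutard}
\varphi_2=0,\qquad\nabla\varphi_3(e)=0,\qquad\varphi_4(e)=0 .
\end{equation}
We call it the \emph{Moutard quadric} $P_{x,e}$. It depends continuously on $e$ and on $(q,c,p)$. It is an ellipsoid, a paraboloid or a two-sheeted hyperboloid.

The next lemma says that the cubic term can always be made degenerate.

\begin{lemma}\label{lem:normal}
Let $k\le3$. At every $x\in M$ there are orthonormal tangent coordinates and a linear form $\ell$ such that
\[
c-q\ell=\begin{cases}0,&k=1,\\ \lambda v_2^3,&k=2,\\ v_3\big(\lambda v_2^2+v_3\,m(v)\big),&k=3,\end{cases}
\]
for some $\lambda\in\RR$ and linear form $m$.
\end{lemma}

In each case the gradient of $c-q\ell$ vanishes at the first basis vector $e_1$. So $\ell$ is the linear coefficient of $P_{x,e_1}$, and it is bounded uniformly in $x$.

\subsection{The Construction}\label{sec:constr}
For $k\le3$ we use the following weights $\omega=(\omega_1,\dots,\omega_k)$.
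\begin{center}
\begin{tabular}{lccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$\\
\midrule
Ellipsoids & $(\frac14)$ & $(\frac14,\frac13)$ & $(\frac14,\frac5{16},\frac38)$\\[3pt]
Quadrics & $(\frac15)$ & $(\frac29,\frac13)$ & $(\frac3{13},\frac4{13},\frac5{13})$\\
\bottomrule
\end{tabular}
\end{center}
They sum to $2/\sigma_k$ in the first row and to $2/\tau_k$ in the second. Given an accuracy $\eps$, put $L=\eps^{\omega_1}$ and proceed in three steps.

\textbf{Rotate.} Cover $M$ by $O(L^{-k})$ graphs over tangent cubes $[-L,L]^k$. At each base point $x$, use the coordinates of Lemma~\ref{lem:normal}.

\textbf{Osculate.} For quadrics, take $P=P_{x,e_1}$. For ellipsoids, take the same $Q$ and $\ell$, but replace $a$ by a large constant.

\textbf{Slice.} Cut each cube into boxes of half-sides at most $\eps^{\omega_1},\dots,\eps^{\omega_k}$. On each box, correct the coefficients of $P$ by $O(L)$, as in \eqref{eq:corr} below.

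\section{Theoretical Results}
We state upper bounds, matching lower bounds and a comparison with flats and spheres. The proofs are in Appendix~\ref{app}.

\subsection{Upper Bounds}
\begin{theorem}\label{thm:upper}
For every ovaloid $M$ there are $B_0$ and $C$ such that, for all $B\ge B_0$ and $N\ge1$,
\[
\cL_N(\cE_B)\le CN^{-\sigma_k},\qquad \cL_N(\cQ_B)\le CN^{-\tau_k}.
\]
If all Moutard quadrics of $M$ are ellipsoids, then also $\cL_N(\cE_B)\le CN^{-\tau_k}$. This holds for all $M$ in a $C^4$-neighborhood of any ellipsoid.
\end{theorem}

The proof bounds the distance at every point of $M$, so the same bounds hold for the optimal empirical loss of any sample on $M$. For $k\le3$ it gives patches whose union is within Hausdorff distance $O(N^{-s/2})$ of $M$, where $s$ is the corresponding exponent. For example, every ovaloid in $\RR^3$ is within $O(N^{-12/7})$ of $N$ ellipsoidal patches and within $O(N^{-9/5})$ of $N$ quadric patches.

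\subsection{Lower Bounds}
Lemma~\ref{lem:generic} defines a closed nowhere dense set of Taylor polynomials of a fixed degree. A point $x\in M$ is \emph{generic} if, in some orthonormal tangent coordinates, the Taylor polynomial of $f$ lies outside this set.

\begin{theorem}\label{thm:lower}
The ovaloids having a generic point form an open dense set. Let $x$ be a generic point of $M$, and let $B\ge1$ and $\delta>0$. There is $c_0>0$ such that the following hold for all $N$.
\begin{enumerate}
\item[(a)] $\cL_N(\cQ_B)\ge c_0N^{-\tau_k-\delta}$ and $\cL_N(\cE_B)\ge c_0N^{-\tau_k-\delta}$.
\item[(b)] If no Moutard quadric at $x$ is an ellipsoid, then $\cL_N(\cE_B)\ge c_0N^{-\sigma_k-\delta}$.
\end{enumerate}
\end{theorem}

These bounds allow cells of any shape, including curved and disconnected ones. So the boxes of Section~\ref{sec:constr} already give the best exponents. Write
\[
s(\cD)=\lim_{N\to\infty}\frac{-\log\cL_N(\cD)}{\log N}
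\]
when the limit exists.

\begin{corollary}\label{cor}
Let $B$ be large enough, depending on $M$. Then $s(\cQ_B)=\tau_k$ on an open dense set of ovaloids. Each of the equalities $s(\cE_B)=\sigma_k$ and $s(\cE_B)=\tau_k$ holds on a nonempty open set of ovaloids.
\end{corollary}

\subsection{Comparison with Flats and Spheres}
\begin{proposition}\label{prop}
Let $\cD$ be the hyperplanes, or the spheres of radius at least $1/B$. For spheres, assume that $M$ has a generic point. Then $\cL_N(\cD)\ge c_0N^{-s-\delta}$ for every $\delta>0$, with $c_0>0$ independent of $N$ and $s$ the entry in Table~\ref{tab:main}.
\end{proposition}

In summary, on generic ovaloids of dimension at most three, freeing the weight matrix improves the exponent over both flats and spheres. In dimension four or more it does not, because $N$ parallel hyperplanes already give $O(N^{-2})$.

Theorems~\ref{thm:upper} and~\ref{thm:lower} remain true when $M$ lies in a $(k+1)$-dimensional affine subspace of a larger space $\RR^d$ and each shape may be placed in any such subspace, as in SRCA. This is checked at the end of Appendix~\ref{app:lower}.

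\section{Contribution}
We have determined, in every dimension, the worst-case exponent of the geometric loss for ellipsoids and the generic exponent for quadrics, on ovaloids. The fractions come from singularities of the contact function. They are $E_6$ and $E_7$ for surfaces, and Arnold's exceptional classes $S_{11}$ and $S_{12}$ in dimension three.

The lower bounds lose a factor $N^\delta$ and keep $B$ fixed. We do not prove upper bounds for saddle-shaped regions, or treat manifolds that span more than $k+1$ dimensions. The construction uses derivatives of $M$, and realizing it from noisy samples remains open.

\appendix
\section{Related Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:normal}}
The stated forms are preserved when each $v_j$ is replaced by a combination of $v_j,\dots,v_k$. By Gram--Schmidt, it is enough to obtain them in some linear coordinates. We may therefore assume $q=|v|^2$. The case $k=1$ is trivial.

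A binary cubic restricts to the unit circle as a trigonometric polynomial with frequencies one and three. It is divisible by $q$ exactly when the part of frequency three vanishes.

Let $k=2$. The part of frequency three of $\lambda\cos^3(\theta-\theta_0)$ is $\frac\lambda4\cos(3\theta-3\theta_0)$. Choose $\lambda$ and $\theta_0$ so that this equals the part of frequency three of $c$. Then $c$ minus a multiple of the cube of a linear form is divisible by $q$.

Let $k=3$. For $\nu\in\mathbb S^2$, let $h_\nu$ be the part of frequency three of $c$ on the unit circle of $\nu^\perp$. Suppose that $h_\nu\ne0$ for every $\nu$. The three maximizers of $h_\nu$ then form a three-sheeted covering of $\mathbb S^2$. This covering is trivial, since $\mathbb S^2$ is simply connected. One sheet gives a continuous unit tangent field on $\mathbb S^2$, which is impossible.

So $c$ is divisible by $q$ on some plane, which we take to be $\Pi=\{v_3=0\}$. Thus $c-q\ell_0=v_3R(v)$ for a linear form $\ell_0$ and a quadratic form $R$. Let $t$ be an eigenvalue of $R|_\Pi$. After a rotation of $\Pi$ we have $(R-tq)|_\Pi=\lambda v_2^2$. Take $\ell=\ell_0+tv_3$. \qed

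\subsection{Proof of Theorem \ref{thm:upper}}
For $k\ge4$, choose a center outside $M$ and $N$ concentric spheres with equally spaced radii spanning the range of distances to $M$. Every point of $M$ is within $O(1/N)$ of one of them.

Now let $k\le3$, and follow Section~\ref{sec:constr} with $\eps$ small. All implied constants are uniform over $M$, by compactness. Let $|\omega|=\sum_i\omega_i$. The number of boxes is
\[
O\Big(L^{-k}\prod_i\lceil L\eps^{-\omega_i}\rceil\Big)=O(\eps^{-|\omega|}).
\]

\emph{Weights.} Give the monomial $v^\alpha$ the weight $\omega\cdot\alpha$. In all six cases $\omega_1\ge1/5$, and $3\omega_1+\omega_2\ge1$ when $k\ge2$.

Every monomial of $\varphi_3$ has weight at least one. For $k=2$ this is because $\omega_2=1/3$. For $k=3$ it is because $2\omega_2+\omega_3=\omega_1+2\omega_3=1$.

Every monomial of $\varphi_4$ also has weight at least one. For ellipsoids, $\omega_1=1/4$. For quadrics, $v_1^4$ is absent by \eqref{eq:moutard}, and the other quartic monomials have weight at least $3\omega_1+\omega_2$.

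\emph{One box.} Let $w$ be the center of a box, and write $v=w+u$ with $|u_i|\le\eps^{\omega_i}$. We have $\varphi_2=0$ and $L^5\le\eps$. Therefore
\[
\varphi(v)=R_0(u)+T(u)+\varphi_3(u)+\varphi_4(u)+O(\eps),\qquad T=\sum_jw_j\,\partial_j\varphi_4,
\]
where $R_0$ is a polynomial of degree at most two. Both $R_0$ and the cubic form $T$ have coefficients $O(L)$. By the weight bounds, $\varphi_3(u)+\varphi_4(u)=O(\eps)$. Similarly,
\[
f(v)v_1=q(u)u_1+R_1(u)+O(L^4),
\]
where $R_1$ has degree at most two and coefficients $O(L)$. Put $t=T(e_1)/q(e_1)=O(L)$ and
\begin{equation}\label{eq:corr}
P'=P-t\,zv_1-R_0(v-w)+tR_1(v-w).
\end{equation}
Then
\[
P'(v,f(v))=T(u)-t\,q(u)u_1+O(\eps).
\]
The cubic form on the right has coefficients $O(L)$ and no $u_1^3$ term. It is zero if $k=1$. Otherwise it is $O(L\cdot L^2\eps^{\omega_2})=O(\eps)$ on the box.

Since $\partial_zP'\ge1/2$ near the origin, the zero set of $P'$ contains a graph over the box that is within $O(\eps)$ of $f$. Choosing $\eps$ to be a suitable constant times $N^{-1/|\omega|}$ gives at most $N$ shapes and a loss $O(N^{-2/|\omega|})$. Small $N$ are absorbed in the constant.

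\emph{Membership in the dictionary.} The coefficients of $P'-P$ are $O(L)$. After a small rigid motion and multiplication by a scalar, $P'$ has the form \eqref{eq:P} with coefficients within $O(L)$ of those of $P$. These range over a compact set on which $Q$ is positive definite. A bounded shear $v'=v+zb$ turns \eqref{eq:P} into $z-Q(v')-a'z^2$. On the zero set,
\[
(1-2a'z)^2+4a'Q(v')=1 .
\]
So $|1-2a'z|$ and $|v'|$ cannot both be small, and the gradient is uniformly bounded below. Hence the quadric lies in $\cQ_B$ for large $B$.

If $a'$ is bounded below by a positive constant, the quadric lies in $\cE_B$ for large $B$. This is the case when $a$ is a large constant. By compactness of the unit tangent bundle, it is also the case in the quadric construction when all $P_{x,e}$ are ellipsoids.

Finally, if $M$ is an ellipsoid, then every $P_{x,e}$ defines $M$ itself, by uniqueness in \eqref{eq:moutard}. Continuity gives the $C^4$-neighborhood. \qed

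\subsection{A Uniform Volume Estimate}
For a complex polynomial $F\not\equiv0$ with $F(0)=0$, the \emph{log canonical threshold} is
\[
\lct(F)=\sup\{\beta>0:\ |F|^{-2\beta}\text{ is integrable near }0\}\le1 .
\]
It is invariant under holomorphic changes of coordinates, and equals one if $\nabla F(0)\neq0$. We use three published facts.

\begin{enumerate}
\item[(F1)] \cite[Theorem 0.2]{DK}. If $\deg F\le r$ and $\beta<\lct(F)$, there is a neighborhood $\Omega$ of $0$ such that $\int_\Omega|G|^{-2\beta}$ is bounded uniformly over the polynomials $G$ of degree at most $r$ that are close enough to $F$.
\item[(F2)] \cite{Sai}, a consequence of resolution of singularities. Let $H$ be a real polynomial. If $|H|^{-2\beta}$ is integrable on a complex neighborhood of a real point, then $|H|^{-\beta}$ is integrable on a real neighborhood of that point.
\item[(F3)] \cite[Section 8]{Kol}, \cite{DK}. The threshold does not increase when $F$ is restricted to a linear subspace, or replaced by its part of lowest weight for positive weights $\omega$. If that part has weight one and an isolated critical point, then $\lct(F)=\min(1,\sum_i\omega_i)$. For a separate variable $w$, we have $\lct(w^2+g)=\min(1,\frac12+\lct(g))$.
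\end{enumerate}

A smooth function $\varphi$ with $\varphi(0)=0$ \emph{has threshold at least $\gamma$} if all its Taylor polynomials at $0$ of large degree have $\lct\ge\gamma$.

\begin{lemma}\label{lem:vol}
Let $\varphi$ be smooth on a closed ball $U_0\subset\RR^k$ centered at $0$, with threshold at least $\gamma$. Let $0<\beta<\gamma$. There are a neighborhood $U$ of $0$, an integer $r$ and constants $\eta,C>0$ such that
\[
\vol\{v\in U:|G(v)|\le\eps\}\le C\eps^\beta
\]
for all $\eps>0$ and all real smooth $G$ with $\|G-\varphi\|_{C^{r+1}(U_0)}\le\eta$.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Fix $\beta<\beta_1<\beta_2<\gamma$. Take $r$ so large that $k/(r+1)<\beta_1-\beta$ and the Taylor polynomial $F$ of degree $r$ has $\lct(F)\ge\gamma$.

\emph{Polynomials.} Put $G_s=F+\sum_{|\alpha|\le r}s_\alpha v^\alpha$, where $s$ has $m$ coordinates. By (F1), there are $\Omega$ and $s_0$ such that $\int_\Omega|G_s|^{-2\beta_2}\le C$ for all complex $s$ with $|s|<s_0$. For an integer $n\ge1$, consider the real polynomial
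\[
H(v^{(1)},\dots,v^{(n)},s)=\prod_{j=1}^nG_s(v^{(j)}).
\]
By Tonelli's theorem, $|H|^{-2\beta_2}$ is integrable on $\Omega^n\times\{|s|<s_0\}$. Let $V\subset\Omega$ be a closed real cube centered at $0$. By (F2) and compactness, $|H|^{-\beta_2}$ is integrable on $V^n\times\{s\in\RR^m:|s|\le s_0/2\}$. In other words,
\[
I(s)=\int_V|G_s|^{-\beta_2}\,dv
\]
belongs to $L^n$ of that real ball, for every $n$.

Let $s,s'$ be real, with $|s|\le s_0/4$ and $|s'-s|\le\eps\le s_0/4$. On $V$, the inequality $|G_s|\le\eps$ implies $|G_{s'}|\le C\eps$. Hence
\[
\vol\{v\in V:|G_s|\le\eps\}\le C\eps^{\beta_2}I(s').
\]
Average over $s'$ and apply H\"older's inequality. The left side is then at most $C\eps^{\beta_2-m/n}\|I\|_{L^n}$. For $n$ large this is at most $C\eps^{\beta_1}$, uniformly in $|s|\le s_0/4$.

\emph{Smooth functions.} Cover $U$ by $O(\eps^{-k/(r+1)})$ cubes of side $\eps^{1/(r+1)}$. On a cube with center $w$, the function $G$ is within $O(\eps)$ of its Taylor polynomial of degree $r$ at $w$. If $U$ and $\eta$ are small, this polynomial is $G_s(v-w)$ for some $|s|\le s_0/4$. Each cube therefore contributes $O(\eps^{\beta_1})$, and the total is $O(\eps^\beta)$.
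\end{proof}

\subsection{Contact at a Generic Point}
We use the following part of Arnold's classification \cite[Sections 15--16]{AGV}. Consider complex jets of a sufficiently high fixed order, with zero constant and linear terms.

\begin{itemize}
\item In two variables, outside a constructible set of codimension $7$, the jet determines a singularity $A_n$ or $D_n$ with $n\le7$, or $E_6$, or $E_7$. Their thresholds are $\frac12+\frac1{n+1}$, $\frac12+\frac1{2n-2}$, $\frac7{12}$ and $\frac59$.
\item In three variables, outside a constructible set of codimension $11$, the jet determines a simple, parabolic or hyperbolic singularity, or one of the ten exceptional classes below. The first three kinds have threshold one. The exceptional classes have threshold $1-1/h$.
\end{itemize}
\begin{center}
\begin{tabular}{lcccccccccc}
\toprule
Class & $E_{12}$ & $Z_{11}$ & $Q_{10}$ & $Z_{12}$ & $W_{12}$ & $Q_{11}$ & $S_{11}$ & $Q_{12}$ & $S_{12}$ & $U_{12}$\\
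$h$ & 42 & 30 & 24 & 22 & 20 & 18 & 16 & 15 & 13 & 12\\
\bottomrule
\end{tabular}
\end{center}
The values in the table follow from the normal forms and (F3). Up to terms of higher weight, the four normal forms that we need are
\begin{align*}
E_7&:\ v_2^3+v_1^3v_2, & Q_{12}&:\ v_2^3+v_1v_3^2+v_1^5,\\
S_{12}&:\ v_1v_3^2+v_2^2v_3+v_1^3v_2, & U_{12}&:\ v_2^3+v_3^3+v_1^4 .
\end{align*}

\begin{lemma}\label{lem:generic}
For each $k$ there is a closed nowhere dense set of jets, of a fixed order, with the following property. Suppose that the jet of $f$ lies outside it. Let $P$ be a real polynomial of degree at most two with $P(x)=0$ and $\nabla P(x)\ne0$, and let $\varphi$ be its contact function.
\begin{enumerate}
\item[(i)] $\varphi$ has threshold at least $2/\tau_k$.
\item[(ii)] $\varphi$ has threshold at least $2/\sigma_k$, unless $P$ is a multiple of some $P_{x,e}$.
\item[(iii)] If $P$ defines a sphere or a hyperplane, then $\varphi$ has threshold at least $1/3$, $5/6$ or $1$, for $k=1$, $k=2$ or $k\ge3$ respectively.
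\end{enumerate}
\end{lemma}

\begin{proof}
If $P$ is not tangent to $M$ at $x$, the threshold is one. So let $P$ have the form \eqref{eq:P}. We exclude finitely many semialgebraic sets of jets of positive codimension. The closure of their union is nowhere dense.

\emph{Dimensions $k\le3$.} For fixed $P$, the part of degree $j$ of $\varphi=f-Q-f\ell-af^2$ equals the part of degree $j$ of $f$ plus a polynomial in its lower parts. So the map from the jet of $f$ to the jet of $\varphi$ is a polynomial automorphism.

The family \eqref{eq:P} has $3$, $6$ and $10$ parameters for $k=1,2,3$. The unlisted jets have codimension $7$ for $k=2$ and $11$ for $k=3$. For $k=1$, the jets vanishing to order at least six have codimension $4$. In each case the codimension exceeds the number of parameters. Thus, outside a set of jets of $f$ of positive codimension, every $\varphi$ is of a listed class, or has order at most five when $k=1$.

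The class $U_{12}$ requires $c-q\ell$ to be a cubic in only two linear forms. Such ternary cubics form a set of dimension $2+4=6$. Adding $q\ell$ gives dimension at most $9$, while all ternary cubics have dimension $10$. So we may exclude $U_{12}$. The smallest remaining thresholds are $1/5$, $5/9$ and $12/13$. This proves (i).

The only remaining cases with threshold below $2/\sigma_k$ are order five for $k=1$, the class $E_7$ for $k=2$, and the classes $Q_{12}$ and $S_{12}$ for $k=3$. In each normal form, $\varphi_2=0$, the gradient of $\varphi_3$ vanishes on exactly one complex line, and $\varphi_4$ vanishes on that line.

These properties do not depend on the coordinates. Indeed, after its linear part is removed, a change of coordinates alters $\varphi_4$ only by a combination of the first derivatives of $\varphi_3$. Since $\varphi$ is real and the line is unique, the line is spanned by a real unit vector $e$. So \eqref{eq:moutard} holds, and $P=P_{x,e}$. This proves (ii).

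\emph{Dimensions $k\ge4$.} We show that the threshold is always one. By (F3) we may restrict to the first four tangent coordinates, so let $k=4$. The cubic forms then have dimension $20$. We distinguish three cases by the rank of $\varphi_2$.

If the rank is at least two, restrict to a plane on which $\varphi_2$ is nondegenerate. The threshold is one by (F3).

If the rank is one, write $\varphi_2=\pm w^2$ and $\Pi=\{w=0\}$. We exclude those $c$ for which $(c-q\ell)|_\Pi$ is a cube or zero for some $\Pi$ and $\ell$. They form a set of dimension at most $3+10+3+3=19$. Here we count the hyperplane, the cubics vanishing on it, the form $\ell|_\Pi$ and the cube.

For all other $c$, the restriction of $\varphi_3$ to a general plane in $\Pi$ is a binary cubic $g$ with at least two distinct roots. So $\lct(g)\ge1/2$. Give $w$ the weight $1/2$ and the variables of that plane the weight $1/3$. The part of lowest weight of the restricted function is $\pm w^2+g$, which has threshold one.

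If the rank is zero, consider the cubic surface $\varphi_3=0$ in $\CC\mathbb P^3$. If its singular set is finite, a general plane section is a smooth cubic, and the threshold is one by (F3). Otherwise the surface is reducible or singular along a line. (If it is irreducible, a general plane section has at most one singular point, so its singular curve has degree one.)

Reducible cubic forms have dimension $13$, and those singular along a line have dimension $4+10=14$. Adding $q\ell$ gives dimension at most $18<20$. So these $c$ may also be excluded.

\emph{Spheres and hyperplanes.} Here $Q=\kappa|v|^2$ and $\ell=0$. Exclude the jets for which $q$ has a repeated eigenvalue, or $c$ vanishes at an eigenvector of $q$. Then $\varphi_2$ has rank at least $k-1$, and $\varphi_3$ does not vanish on its kernel when that kernel is nonzero. For $k=1$ the order is at most three. For $k=2$ the class is $A_1$ or $A_2$. For $k\ge3$ the rank is at least two. This proves (iii).
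\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower}, Corollary \ref{cor} and Proposition \ref{prop}}\label{app:lower}
\emph{Genericity.} Having a generic point is an open condition, because the excluded set of jets is closed. It is dense, because adding to $f$ a small polynomial times a cutoff function makes any given point generic.

\emph{From thresholds to losses.} Fix $x\in M$ and a dictionary $\cD$. For $\cD=\cQ_B$, let $\mathcal P$ be the set of polynomials of degree at most two with
\[
P(x)=0,\qquad|\nabla P(x)|=1,\qquad\|\nabla^2P\|\le B .
\]
For spheres or hyperplanes, require in addition that $\nabla^2P$ be scalar or zero, respectively. For $\cE_B$, take the equations of its members through $x$, normalized by $|\nabla P(x)|=1$. In every case $\mathcal P$ is compact.

Suppose that the contact functions of all $P\in\mathcal P$ have threshold at least $\gamma$, and let $0<\beta<\gamma$. Apply Lemma~\ref{lem:vol} to each $P$ and take a finite subcover of $\mathcal P$. We obtain a neighborhood $U$ of $x$ in $M$ and a neighborhood $\mathcal P'$ of $\mathcal P$ such that
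\[
\mu\{y\in U:|P(y)|\le\eps\}\le C\eps^\beta\qquad(P\in\mathcal P',\ \eps>0).
\]
If $S\in\cD$ passes within a small fixed distance $\eta$ of $x$, then a translate of $S$ by at most $\eta$ has its equation in $\mathcal P$. So $S$ has an equation $P\in\mathcal P'$, and $|P(y)|\le C\,d(y,S)$ on $U$.

Shrink $U$ into the ball of radius $\eta/2$ about $x$. All other shapes then stay at distance at least $\eta/2$ from $U$. Hence
\[
\mu\{y\in U:d(y,S)\le\eps\}\le C\eps^\beta\qquad(S\in\cD,\ 0<\eps<\eta/2).
\]
Take $\eps=c_1N^{-1/\beta}$ with $c_1$ small. Any $N$ shapes leave half of the mass of $U$ at distance more than $\eps$. Therefore
\begin{equation}\label{eq:final}
\cL_N(\cD)\ge\tfrac12\mu(U)\,c_1^2\,N^{-2/\beta}\qquad\text{for all }N\ge1 .
\end{equation}

\emph{Theorem \ref{thm:lower} and Proposition \ref{prop}.} Lemma~\ref{lem:generic}(i) and \eqref{eq:final} give (a). Under the hypothesis of (b), no equation of an ellipsoid is a multiple of a $P_{x,e}$, so Lemma~\ref{lem:generic}(ii) gives (b). Lemma~\ref{lem:generic}(iii) gives the bound for spheres. A hyperplane through $x$ is either transversal or has contact function $\pm f$. Its threshold is thus at least $\min(1,k/2)$ at every point, which gives the bound for flats.

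\emph{Corollary \ref{cor}.} The statement about $\cQ_B$ follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a). They also give $s(\cE_B)=\tau_k$ for the ovaloids near an ellipsoid that have a generic point.

For the other open set, start with the sphere $z=|v|^2+z^2$. Near the origin, replace it by the hyperboloid $z=|v|^2-z^2$. The two graphs differ by $O(|v|^4)$, so a cutoff at a small radius keeps the second fundamental form definite. At the origin, every Moutard quadric is this hyperboloid.

The condition that all Moutard quadrics at a point be hyperboloids is open. So a small perturbation makes the origin generic and preserves the condition. Both properties persist on a neighborhood of the resulting ovaloid. There Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) give $s(\cE_B)=\sigma_k$.

\emph{Larger ambient spaces.} Let $M\subset A\subset\RR^d$, where $A$ is affine of dimension $k+1$. The upper bounds are unchanged. For the lower bounds, replace $\mathcal P$ by the compact set of pairs $(A',P)$, where $A'$ is a $(k+1)$-flat through $x$ and $P$ is a normalized equation on $A'$.

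Near a pair with $A'=A$, use the functions $P\circ\pi_{A'}$, where $\pi_{A'}$ is the orthogonal projection. Near a pair with $A'\ne A$, use an affine function that vanishes on $A'$ but not identically on $A$, chosen continuously in $A'$. At the pair itself, its contact function has threshold at least $\min(1,k/2)\ge2/\sigma_k\ge2/\tau_k$. In both cases the function is $O(d(y,S))$ near $x$, so the proof of \eqref{eq:final} applies. \qed

\end{document}
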